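# A Short Proof of Fixed-Parameter Tractability for Sparse Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear complementarity problem (LCP) of order $n$ whose matrix has at most $r$ nonzero entries per row and at most $c$ per column. Sumita, Kakimura and Makino showed that a solution with at most $s$ nonzero entries, if there is one, can be found in $((r+c)rcs)^{O(cs)}\cdot n^{O(1)}$ time, where solving a system of linear inequalities counts as polynomial time. We prove this with a plain search tree whose correctness rests on one three-line lemma. The proof also improves the bound to $(r(c+1)s)^{s}\cdot n^{O(1)}$. By changing one step and using Helly's theorem, we further obtain the bound $r^s s!\cdot n^{O(1)}$ with no assumption on the columns.

## 1 Introduction

An instance $\mathrm{LCP}(M,q)$ of the *linear complementarity problem* of order $n$ consists of a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$. Its solutions are the vectors $z\in\mathbb R^n$ with

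$$Mz+q\ge 0,\qquad z\ge 0,\qquad z^\top(Mz+q)=0. \tag{1}$$

It is NP-complete to decide whether a solution exists [3]. The book [4] gives background on the LCP, and [6] on parameterized complexity.

Sumita, Kakimura and Makino [12] studied the problem under three positive integer parameters. An instance is *$r$-row-sparse* if no row of $M$ has more than $r$ nonzero entries. It is *$(r,c)$-sparse* if, in addition, no column has more than $c$. The *$s$-support LCP* asks for a solution with at most $s$ nonzero entries, or for the answer that there is none. Their main result [12, Theorem 6] is that the $s$-support $(r,c)$-sparse LCP can be solved in $((r+c)rcs)^{O(cs)}\cdot n^{O(1)}$ time.

Their proof, the only one we know, follows the treatment of sparse bimatrix games by Hermelin, Huang, Kratsch and Wahlström [8]. It associates a graph with $M$, bounds the size of $T=\{i\mid q_i<0\}$, and shows that every component of a subgraph defined by a minimal solution meets $T$. The algorithm then guesses a partition of $T$, guesses a neighbor of each vertex in one part, and enumerates subgraphs by a traversal with active and inactive vertices.

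We give a proof that needs none of these steps. It grows a candidate support $S$, starting from the empty set. If the linear system belonging to $S$ is infeasible, then a few rows already show this. Any solution whose support contains $S$ must use a new column that meets one of those rows, so we branch on that column. This proves the theorem of [12], with the exponent $O(cs)$ replaced by $s$.

Column sparsity is used only to bound the number of rows just mentioned. Helly's theorem bounds this number without it, so the $s$-support $r$-row-sparse LCP is fixed-parameter tractable in $r+s$. This conflicts with a hardness statement in [12], as we explain at the end of Section 3. Table 1 lists the bounds.

**Table 1.** Finding a solution with at most $s$ nonzero entries. Factors $n^{O(1)}$ are omitted.

| Matrix | Bound in [12] | This paper |
|---|---|---|
| $(r,c)$-sparse | $((r+c)rcs)^{O(cs)}$ | $(r(c+1)s)^s$ (Theorem 5) |
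| $r$-row-sparse | none | $r^s s!$ (Theorem 8) |

Our ingredients have precedents. Testing a candidate support by linear programming is standard, and restricting a solution to part of its support is the idea behind [12, Lemma 4] and [8]. The search tree is the usual one for hitting sets, which Kratsch [10] uses for covering integer programs with sparse rows. The closest work in method is that of Damaschke [5], who showed by hitting-set branching that finding sparse solutions of row-sparse linear *equations* is fixed-parameter tractable. To our recollection, one of his algorithms also branches on the columns of a small infeasible subsystem and has a bound of the form $r^s s!$. We do not claim this scheme as new. Our contribution is to show that it handles inequalities and complementarity, and so replaces the structural analysis of [12].

We write $[n]=\{1,\dots,n\}$ and assume $s\le n$. For $S\subseteq[n]$, the restrictions to $S$ of a vector $z$ and of the $i$-th row of $M$ are $z_S$ and $M_{iS}$. The *support* of $z\ge0$ is $S_z=\{j\mid z_j>0\}$. For a set $I$ of rows, let

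$$N(I)=\{j\mid M_{ij}\ne0\text{ for some }i\in I\}.$$

Row sparsity gives $|N(I)|\le r|I|$. As in [12], we charge $n^{O(1)}$ time for solving a system of linear inequalities. For rational data this stands for time polynomial in the input length [9]. Remark 6 covers real arithmetic.

Section 2 contains the whole proof of the main theorem. Section 3 removes the assumption on the columns.

## 2 Fixed-parameter algorithm

Fix an $(r,c)$-sparse instance $\mathrm{LCP}(M,q)$. For $S,I\subseteq[n]$, let $P(S,I)$ be the following linear system in $x\in\mathbb R^S$:

$$x\ge0,\qquad M_{iS}\,x+q_i=0\quad(i\in I\cap S),\qquad M_{iS}\,x+q_i\ge0\quad(i\in I\setminus S). \tag{2}$$

If $S=\emptyset$, then $\mathbb R^S$ is a single point and $M_{iS}\,x=0$. A solution of $P(S,[n])$, padded with zeros, satisfies (1) and has its support in $S$. Conversely, if $z$ satisfies (1), then $x=z_{S_z}$ satisfies $P(S_z,[n])$.

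▶ **Definition 1.** A set $I\subseteq[n]$ is an *obstruction* for $S$ if $P(S,I)$ is infeasible.

An obstruction tells us where to look for another element of the support.

▶ **Lemma 2.** *Let $z$ be a solution of $\mathrm{LCP}(M,q)$, let $S\subseteq S_z$, and let $I$ be an obstruction for $S$. Then $N(I)$ contains an element of $S_z\setminus S$.*

**Proof.** Otherwise $M_{iS}\,z_S+q_i=(Mz+q)_i$ for all $i\in I$. The right-hand side is nonnegative, and by complementarity it is zero when $i\in S\subseteq S_z$. Hence $z_S$ satisfies $P(S,I)$, a contradiction. ◀

Small obstructions can be read off from the input.

▶ **Lemma 3.** *If $|S|<s$ and $P(S,[n])$ is infeasible, then an obstruction for $S$ of size at most $(c+1)s$ can be found in $O(n^2)$ time.*

**Proof.** Let $R=S\cup\{i\mid M_{iS}\neq0\}$, so that $|R|\le(c+1)|S|$. For $i\notin R$, the $i$-th constraint of $P(S,[n])$ is just $q_i\ge0$. If one of these constraints is false, then $\{i\}$ is an obstruction. If all are true, then deleting them leaves the system infeasible, so $R$ is an obstruction. ◀

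The algorithm calls the following procedure with $S=\emptyset$. If that call ends without output, it reports that no solution has at most $s$ nonzero entries.

> **Procedure** $\mathrm{Search}(S)$
>
> **Step 1:** If $P(S,[n])$ has a solution $x$, output $x$ padded with zeros and stop the whole algorithm.
>
> **Step 2:** If $|S|<s$, find an obstruction $I$ for $S$ by Lemma 3, and call $\mathrm{Search}(S\cup\{j\})$ for each $j\in N(I)\setminus S$.

Every call has $|S|\le s$, so any output is a solution with at most $s$ nonzero entries.

▶ **Claim 4.** *If $\mathrm{LCP}(M,q)$ has a solution $z$ with $|S_z|\le s$, then the algorithm produces an output.*

**Proof.** Suppose it does not. Let $S$ be a largest subset of $S_z$ on which the procedure is called; there is one, since the procedure is called on $\emptyset$. As $P(S,[n])$ is infeasible, we have $S\ne S_z$, and hence $|S|<s$. By Lemma 2, Step 2 calls the procedure on $S\cup\{j\}$ for some $j\in S_z\setminus S$. This contradicts the choice of $S$. ◀

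It remains to count the calls. The recursion has depth at most $s$, and each call makes at most $r|I|\le b$ further calls, where $b=r(c+1)s\ge2$. So there are at most $1+b+\dots+b^s\le2b^s$ calls. Each solves one linear system and does $O(n^2)$ other work. Since $b\le(r+c)rcs$, we obtain the main theorem of [12] with a smaller exponent.

▶ **Theorem 5.** *Given an $(r,c)$-sparse LCP instance of order $n$ and a positive integer $s$, one can find a solution with at most $s$ nonzero entries, or decide that none exists, in time*

$$(r(c+1)s)^s\cdot n^{O(1)}\ \le\ ((r+c)rcs)^{s}\cdot n^{O(1)}.$$

▶ **Remark 6.** The bound of [12] also holds if one counts arithmetic operations and comparisons on arbitrary real data. Chazelle and Matoušek [1] solve a linear program with $d$ variables and $m$ constraints deterministically in $d^{O(d)}m$ such operations. Our systems have at most $s$ variables and $O(n)$ constraints, so the total is $(r(c+1)s)^{O(s)}\cdot n^{O(1)}$.

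## 3 Dropping the column sparsity

In this section $M$ is only assumed to be $r$-row-sparse. Lemma 2 and Claim 4 hold however the obstruction in Step 2 is chosen, and neither involves $c$. We therefore only have to replace Lemma 3.

We use Helly's theorem [7]: *if finitely many convex sets in $\mathbb R^d$ have empty intersection, then some $d+1$ or fewer of them have empty intersection.* The case $d=0$ is trivial.

▶ **Lemma 7.** *If $P(S,[n])$ is infeasible, then an obstruction for $S$ of size at most $|S|+1$ can be found by solving $n$ linear systems.*

**Proof.** We apply the deletion filter of Chinneck and Dravnieks [2]. Start with $I=[n]$. For $i=1,\dots,n$, remove $i$ from $I$ if $I\setminus\{i\}$ is still an obstruction. Every superset of an obstruction is an obstruction, so the final $I$ is an inclusion-minimal obstruction. It is nonempty, because $x=0$ satisfies $P(S,\emptyset)$.

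The solution sets of the systems $P(S,\{i\})$, $i\in I$, are convex subsets of $\mathbb R^S$ with empty intersection. By Helly's theorem, $I$ contains an obstruction of size at most $|S|+1$. By minimality, that obstruction is $I$ itself. ◀

Use Lemma 7 in Step 2. A call with $|S|=k$ now makes at most $r(k+1)$ further calls, so there are at most $r^k k!$ calls at depth $k$. In total there are at most $(s+1)r^s s!$ calls, each solving at most $n+1$ linear systems. This gives the following result.

▶ **Theorem 8.** *Given an $r$-row-sparse LCP instance of order $n$ and a positive integer $s$, one can find a solution with at most $s$ nonzero entries, or decide that none exists, in $r^s s!\cdot n^{O(1)}$ time.*

Theorem 7 of [12] states that the $s$-support 2-row-sparse LCP is $W[1]$-hard with parameter $s$. By our Theorem 8, this cannot hold as stated unless $\mathrm{FPT}=W[1]$. Its proof is omitted in [12], but the announced reduction starts from the problem of satisfying a 2-CNF formula with *at most* $s$ true variables, which is quoted there as $W[1]$-complete. That problem is fixed-parameter tractable by simple branching (see [11]). The $W[1]$-complete version asks for *exactly* $s$ true variables [6].

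We make no claim about LCP solutions with exactly $s$ nonzero entries, and our results do not affect the other hardness results of [12]. These comments concern the proceedings version of [12]; we have not been able to consult the journal version.
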